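# Near-Optimal Domain-Aware Sampling from Every Finite Mixture Family under Pure and Concentrated Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

Histograms, kernel density estimates and ensembles of generative models are all averages of one distribution per record. We ask how many private records are needed to release $m$ synthetic samples from such an average when the family of possible components is public. For every finite family and every $m$, we give an answer under pure and under zero-concentrated differential privacy (DP). The answer is governed by the metric entropy that remains after all components are raised to a common floor. Our upper and lower bounds agree up to factors polynomial in the inverse accuracy and subpolynomial in the number of records, with a logarithmic loss in accuracy. None of these losses depends on the size of the alphabet or of the family. The lower bound covers all mechanisms, including those with dependent outputs. The upper bound uses noisy rejection sampling below a floor and private estimation above it. Under approximate DP we obtain nearly matching bounds only for short releases.

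## 1 Introduction

A private generator that publishes only $m$ samples need not reveal the distribution behind them, and public knowledge of the domain can guide where it puts its randomness. Vithana et al. [1] combined these observations in PubMix, which mixes a private histogram with a noise distribution. Among linear mixing rules, they showed that the asymptotically best noise is a floor-raised version of the public distribution. They named estimators other than histograms as future work.

For such estimators, even the order of the optimal cost is unclear. Suppose each record contributes a kernel, or a generative model trained on one person's data. The alphabet may be enormous, so a useful bound must depend on how the components overlap. Which property of the domain determines the cost? When are $m$ samples cheaper than the whole distribution? Could a very different mechanism do much better than mixing?

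We answer these questions for every estimator that averages components from a finite public family, under pure DP and zero-concentrated DP (zCDP) with $\varepsilon\le1$. Our contributions are:

- **A complexity measure.** We define the *floor-raised entropy* of a family, and from it a function $\Phi_\alpha(m)$ of the accuracy and the number of samples.
- **A mechanism.** FloorSplit needs roughly $\Phi_\alpha(m)/\varepsilon$ records. It samples from the part of the mixture below a floor and estimates the part above it (Theorem 4.2).
- **A converse.** Every mechanism needs roughly that many records. This remains true, with a polynomial loss in the radius, when accuracy is required only in a ball around a public mixture (Theorem 4.3).

Here "roughly" hides factors polynomial in $1/\alpha$ and subpolynomial in $n\varepsilon$, together with a logarithmic change in accuracy. A constant change in accuracy suffices if an arbitrarily small fixed power of $n\varepsilon$ may be lost (Corollary 4.4). The results describe dependence on the domain and on $m$. They do not give sharp rates in $\alpha$.

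### 1.1 Related Work

**Private sampling** was introduced by Raskhodnikova et al. [2]. Later work treats multi-sampling [3], sharp single-sample constants on finite alphabets [4], and Gaussian multi-sampling [5]. These results concern particular families. Afzali et al. [6] give general approximate-DP learners and samplers for learnable classes. In all of these works the input is a sample from the target. Here, as in [1], the target is computed from a fixed dataset.

**Private prediction and voting** methods aggregate teacher distributions by mixing with a public model [7] or by voting with shared randomness [8]. Private Evolution takes noisy votes over public candidates [9]. Our rejection step combines such voting with a Poisson representation of sampling, as used in [10].

**Workload-optimal query release** is the closest precedent. Błasiok et al. [11] showed that covering numbers characterize zCDP mean estimation at constant Euclidean error. Our case $m=\infty$ is the corresponding problem in total variation, where covering numbers fail: point masses on $d$ letters have entropy $\log d$ but require nearly $d$ records. We use their idea of splitting records into layers, with layers defined by height. Each estimated layer is handled by the projection mechanism [12] or the net mechanism [13].

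**Information-theoretic tools** underlie the converse. We use the information bounds of Bun and Steinke [14], posterior resampling [15], and the variational description of strong data-processing constants [16]. The construction of hard priors is similar in spirit to Eldan's low-entropy decompositions [17].

## 2 Problem Formulation

Let $\mathcal X$ and $\mathcal Y$ be finite sets. Each record $x\in\mathcal X$ has a publicly known distribution $K_x$ on $\mathcal Y$. The target for a dataset $D=(x_1,\dots,x_n)$ is
$$P_D=\frac1n\sum_{i=1}^nK_{x_i}.$$
Histograms are the case where $K_x$ is the point mass at $x$. We write $\|\cdot\|$ for the $\ell_1$ norm on $\mathcal Y$, so $\mathrm{TV}(P,Q)=\frac12\|P-Q\|$. The symbols $\vee$ and $\wedge$ denote pointwise maximum and minimum. Logarithms are natural, and $C$ denotes absolute constants.

**Privacy constraint:** Neighboring datasets differ in one record. We treat two notions together, indexed by $q\in\{1,2\}$. A mechanism is *$\varepsilon$-private* if it is $\varepsilon$-DP (when $q=1$) or $(\varepsilon^2/2)$-zCDP (when $q=2$). The latter means that output laws on neighboring datasets have order-$a$ Rényi divergence at most $a\varepsilon^2/2$ for all $a>1$.

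**Utility:** A mechanism $M$ outputs $Z\in\mathcal Y^m$. Its error is the expected fraction of entries that must be edited to obtain a true sample:
$$\mathrm{err}(M,D)=\min\ \frac1m\sum_{t=1}^m\Pr(Z_t\ne Y_t).$$
The minimum is over couplings of $Z\sim M(D)$ and $Y\sim P_D^{\otimes m}$. This is Ornstein's $\bar d$ distance. For i.i.d. outputs from $P_{syn}$ it equals $\mathrm{TV}(P_{syn},P_D)$, the criterion of [1]. We also allow $m=\infty$, where $M$ outputs a distribution $\hat P$ and has error $\mathbb E\,\mathrm{TV}(\hat P,P_D)$.

**The admissible set:** For a public distribution $P_{pub}$ and $\gamma\in(0,1]$, let
$$\mathcal B_\gamma=\{D\in\mathcal X^n:\mathrm{TV}(P_D,P_{pub})\le\gamma\}.$$
Privacy is required on all datasets. Our mechanism is accurate on all datasets, while the converse assumes accuracy only on $\mathcal B_\gamma$.

## 3 Main Results: Overview and Intuition

A *floor* is a function $\nu:\mathcal Y\to[0,\infty)$, which can be read as an unnormalized noise distribution. Let $N_\alpha$ be the least mass of a floor that nearly covers every $K_x$. Let $H_\alpha(N)$ be the least metric entropy of $\{K_x\vee\nu\}$ over floors of mass at most $N$.

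> **Cost of $m$ samples (details in Theorems 4.2 and 4.3):** Up to the losses described in Section 1, the required value of $n\varepsilon$ is
> $$\Phi_\alpha(m)=N_\alpha+\sup_{1\le j\le1+N_\alpha}j\cdot\min\Big\{H_\alpha(j-1),\frac mj\Big\}^{1/q}.\tag{1}$$

**Intuition:** Divide the dataset into about $j$ blocks of identical records. Relative to one block, the others form a floor of mass $j-1$. The block shows about $H_\alpha(j-1)$ nats above this floor and produces $m/j$ of the samples. Accuracy forces the mechanism to reveal the smaller of these amounts. Privacy lets it reveal only $(n\varepsilon/j)^q$ nats per block.

The difficulty is that blocks overlap. Different choices of components may have nearly the same average, so their entropies need not add. We construct priors under which a small amount of information cannot move the expected component. We then choose these priors one after another so that their fluctuations do not cancel.

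> **Structure of the mechanism (details in Theorem 4.2):** Cut the components into horizontal layers using a sequence of floors. Sample from the low layers without estimating them, and estimate the high layers.

**Intuition:** Under a floor of mass $j$, noisy rejection sampling costs about $j+j(m/j)^{1/q}$. Estimating a layer of entropy $H$ under the same floor costs about $jH^{1/q}$. These are the two alternatives in (1).

**Algorithm 1: FloorSplit** (parameters in Appendix A)

1. From the public family, choose floors $0=\bar\nu_0\le\dots\le\bar\nu_L$ and a splitting floor $\nu$ among them.
2. Draw random public candidates $(y,u)$ under the graph of $\nu$. Accept the lowest ones outright; they act as the noise component of PubMix.
3. Accept any other candidate if a noisy vote indicates that $u\le\frac1n\sum_i(K_{x_i}\wedge\nu)(y)$.
4. Privately estimate the layers above $\nu$, and draw further points from the estimate.
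5. Output $m$ of the collected points, chosen at random.

## 4 Main Results: Technical Details

Throughout, $\alpha\in(0,\frac12]$, $\varepsilon\in(0,1]$, $q\in\{1,2\}$ and $m\in\{1,2,\dots,\infty\}$. The finite family $(K_x)$ is arbitrary.

**Definition 4.1 (Floor-raised entropy).** Let
$$N_\alpha=\min\{\|\nu\|:\ \|(K_x-\nu)_+\|\le\alpha\text{ for all }x\}.$$
A set $\mathcal C\subseteq\mathcal X$ is an *$\alpha$-cover above $\nu$* if every $x$ has some $c\in\mathcal C$ with $\|K_x\vee\nu-K_c\vee\nu\|\le\alpha$. Let $H_\alpha(N)$ be the minimum of $\log|\mathcal C|$ over floors with $\|\nu\|\le N$ and $\alpha$-covers above them. Define $\Phi_\alpha(m)$ by (1), with $j$ real.

Note that $N_\alpha\ge1-\alpha\ge\frac12$. The quantity $\log N_\alpha$ is a form of smooth max-information, and at $\alpha=0$ it is maximal leakage [18].

**Theorem 4.2 (Achievability).** *Let $L\ge1$ be an integer. If*
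$$n\varepsilon\ \ge\ C\,\frac{L^2}{\alpha^4}\,\log^2\!\Big(\frac{2L(1+N_\alpha)}{\alpha}\Big)\,(1+N_\alpha)^{1/L}\,\Phi_\alpha(m),$$
*then FloorSplit is $\varepsilon$-private and has error at most $56L\alpha$ on every dataset.*

The proof is in Appendix A. For the converse, put
$$\Lambda=\log\frac{8n\varepsilon}{\alpha},\qquad \kappa=\begin{cases}1,&q=1,\\ \sqrt\Lambda\,e^{2\varepsilon\sqrt\Lambda},&q=2.\end{cases}$$
The factor $\kappa$ is subpolynomial in $n\varepsilon/\alpha$. It is $O(\sqrt\Lambda)$ when $\varepsilon\le\Lambda^{-1/2}$.

**Theorem 4.3 (Converse).** *Assume $\mathcal B_{\gamma/2}\neq\emptyset$ and $\gamma n\varepsilon\ge4$. Let $M$ have error at most $\eta$ on $\mathcal B_\gamma$.*

*(a) If $M$ is $\varepsilon$-private and $\eta\le\gamma\alpha/32$, then $N_\alpha\le C\kappa\, n\varepsilon/\alpha$. The same holds with $\kappa=1$ if $M$ is instead $(\varepsilon,\delta)$-DP with $\delta\le\alpha/(60n)$.*

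*(b) If $M$ is $\varepsilon$-private and $\eta\le2^{-13}\gamma\alpha$, then*
$$\Phi_\alpha(m)\le\frac{C\kappa\Lambda}{\gamma^2\alpha^3}\,n\varepsilon.$$

The proof is in Appendix B. Together, the theorems compare FloorSplit with an arbitrary competitor.

**Corollary 4.4 (Near-optimality).** *Suppose some mechanism on $n$ records satisfies the hypotheses of Theorem 4.3(b). With the same $\varepsilon$, $q$ and $m$, FloorSplit achieves the following on all datasets of size $n'$:*

1. *error $O(\alpha\Lambda)$, if $n'\ge C\kappa\Lambda^5\gamma^{-2}\alpha^{-7}n$;*
2. *error $56L\alpha$, for any integer $L\ge1$, if $n'\varepsilon\ge C_{L,\alpha,\gamma}(n\varepsilon)^{1+2/L}$.*

*The constants do not depend on the family or on $m$.*

*Proof.* Insert Theorem 4.3 into Theorem 4.2. For item 1 take $L=\lceil\Lambda\rceil$ and use $\log(1+N_\alpha)\le C\Lambda$. For item 2, absorb $\kappa$ and the logarithms into $(n\varepsilon)^{1/L}$. ∎

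Under pure DP, (1) simplifies to $N_\alpha+\min\{m,\sup_j jH_\alpha(j-1)\}$. Thus the better of sampling alone and estimation alone is already near-optimal. Under zCDP there are intermediate behaviors, as Section 5 shows.

**Corollary 4.5 (Short releases).** *Let $m\le1+N_\alpha$. If*
$$n\varepsilon\ge C\alpha^{-4}N_\alpha\log^2\big(2(1+N_\alpha)/\alpha\big),$$
*then there is an $\varepsilon$-DP mechanism with error at most $48\alpha$ on every dataset.*

The proof is at the end of Appendix A. Theorem 4.3(a) shows that $(\varepsilon,\delta)$-DP with small $\delta$ needs $n\varepsilon\gtrsim\alpha N_\alpha$ for error $\gamma\alpha/32$, even when $m=1$. In this sense, the first $N_\alpha$ samples cost about as much as one.

**Remark 4.6 (A floor from public data).** Suppose $P_{pub}=\mathbb E_{X\sim\mu}K_X$, and put $\nu_{pub}=(N_\alpha/\alpha)P_{pub}$. If $\nu$ attains $N_\alpha$, the set $\{\nu>\nu_{pub}\}$ has $P_{pub}$-mass at most $\alpha$. Hence $\mathbb E_\mu\|(K_X-\nu_{pub})_+\|\le2\alpha$. For private records drawn from $\mu'\le s\mu$, the expected mass above this floor is at most $2s\alpha$. Steps 2 and 3 can be run with $\nu_{pub}$ using only draws from $P_{pub}$ and the ratios $K_x/P_{pub}$.

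## 5 Examples

Fix $\alpha\le\frac18$.

**Histograms.** On $d$ letters, $N_\alpha=(1-\alpha)d$ and $H_\alpha\le\log d$. So $\Phi_\alpha(m)$ is of order $d$, up to a logarithm, for every $m$.

**Teachers with bounded likelihood ratio.** Let $R\ge4$ divide $d$. Let the $K_x$ be the uniform distributions on subsets of $[d]$ of size $s=d/R$. Each is at most $R$ times the uniform distribution, so $N_\alpha\le R$. Averaging over subsets gives $N_\alpha\ge(1-\alpha)R$. Counting subsets gives $H_\alpha\le s\log(eR)$.

If $\|\nu\|\le R/8$, at least $3d/4$ letters have $\nu(y)\le1/(2s)$. Form $s$ disjoint pairs of these letters and choose one letter from each pair. Two choices at Hamming distance $k$ have floor-raised distance at least $k/s$. An $\alpha$-ball therefore contains only choices within distance $s/4$ of each other. Hoeffding's inequality then gives $H_\alpha(R/8)\ge s/8$. Up to a factor $O(\log R)$,
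$$\Phi_\alpha(m)\asymp R+\min\{d,m\}\quad(q=1),\qquad \Phi_\alpha(m)\asymp R+\sqrt{R\min\{d,m\}}\quad(q=2).$$
By comparison, bounding each sample's likelihood ratio and composing, as in the general extension of PubMix [1], requires $n\varepsilon$ of order $R\sqrt m$.

**Intermediate growth rates.** Take $q=2$ and a disjoint union of the preceding families, with ratios $R_i=2^i$ from $4$ to $N$ and alphabet sizes $d_i$. A floor of mass $2R_i$ covers all components up to the $i$th, and the entropy lower bound above still applies to each component. Up to powers of $\log N$,
$$\Phi_\alpha(m)\asymp N+\max_i\sqrt{R_i\min\{d_i,m\}}.$$
For fixed $a>1$, the choice $d_i\asymp N(N/R_i)^a$ gives $N(m/N)^{(1-1/a)/2}$ on the range $N\le m\le N^{a+1}$. Every growth exponent in $(0,\frac12)$ therefore occurs.

## 6 Conclusion

Floor-raising arose in [1] from optimizing one class of histogram mechanisms. For arbitrary finite mixture families, it also describes the cost of the best pure-DP or zCDP mechanism, up to the losses in Corollary 4.4. The mass of the floor determines the cost of sampling, and the entropy above it determines the cost of estimation.

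**Limitations and future work:** The dependence on $\alpha$ and $\gamma$ is not sharp. Our mechanisms also satisfy approximate DP, but for that notion we prove only the $N_\alpha$ term of the converse. We make no claim of computational efficiency for finding floors and covers or for the estimation step. Estimators that are nonlinear in the records are not covered.

## Appendix A: Proof of Theorem 4.2

Both appendices use the following standard facts [14, 19].

- **(F1)** On datasets differing in $k$ records, an $\varepsilon$-private mechanism satisfies the same privacy inequalities with $k\varepsilon$. In particular, the KL divergence between its output laws is at most $(k\varepsilon)^q$. For $(\varepsilon,\delta)$-DP the group parameters are $(k\varepsilon,ke^{k\varepsilon}\delta)$.
- **(F2)** Privacy is preserved by post-processing. The joint release of $L$ mechanisms, each $(\varepsilon/L)$-private, is $\varepsilon$-private.
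- **(F3)** A vector of $\ell_q$ sensitivity $\Delta$ can be released $\varepsilon$-privately by adding $(\Delta/\varepsilon)\xi$. The coordinates of $\xi$ are independent standard Laplace ($q=1$) or standard normal ($q=2$).
- **(F4)** The Rényi inequalities defining $(\varepsilon^2/2)$-zCDP imply the inequalities of $(\varepsilon^2/2+\varepsilon\sqrt{2\log(1/\delta)},\delta)$-DP for each $\delta\in(0,1)$.
- **(F5)** For a loss of sensitivity $\Delta$ on a finite set $\mathcal N$, the exponential mechanism is $\varepsilon$-DP and has expected excess loss at most $(2\Delta/\varepsilon)\log|\mathcal N|$.

In the next two lemmas, the functions $f_x$ satisfy
$$0\le f_x\le\nu,\qquad\|f_x\|\le1,\qquad\|\nu\|\le N,$$
where $N\ge1$. We write $\bar f=\frac1n\sum_if_{x_i}$.

**Lemma A.1 (Estimating a layer).** *Suppose the $f_x$ take at most $e^H$ distinct values and $n\varepsilon\ge40NH^{1/q}/\alpha^3$. Then there is an $\varepsilon$-private estimate $\hat f\ge0$ with $\mathbb E\|\hat f-\bar f\|\le\alpha$.*

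*Proof.* On the support of $\nu$, use the Euclidean norm $\|f\|_\nu^2=\sum_yf(y)^2/\nu(y)$. Then $\|f_x\|_\nu\le1$, and $\|f\|\le\sqrt N\|f\|_\nu$ by Cauchy–Schwarz.

For $q=2$, let $\sigma=2/(n\varepsilon)$ and let $\xi$ be a standard Gaussian in this Euclidean space. Let $\hat f$ be the projection of $\bar f+\sigma\xi$ onto the convex hull of the $f_x$. It is private by (F3). The projection inequality gives $\|\hat f-\bar f\|_\nu^2\le\sigma\langle\xi,\hat f-\bar f\rangle_\nu$. Hence
$$\mathbb E\|\hat f-\bar f\|_\nu^2\le\sigma\,\mathbb E\max_x\langle\xi,f_x\rangle_\nu\le\sigma\sqrt{2H}.$$
The expected $\ell_1$ error is at most $(N\sigma\sqrt{2H})^{1/2}\le\alpha$.

For $q=1$, let $s=\lceil4N/\alpha^2\rceil\le5N/\alpha^2$. Let $\mathcal N$ consist of all averages of $s$ functions $f_x$, with repetition, so $|\mathcal N|\le e^{sH}$. An average of $s$ independent draws from the dataset has expected $\ell_1$ distance at most $\sqrt{N/s}\le\alpha/2$ from $\bar f$. Some point of $\mathcal N$ is therefore this close. Apply (F5) to the loss $\|\cdot-\bar f\|$, whose sensitivity is at most $2/n$. The expected excess is at most $4sH/(n\varepsilon)\le\alpha/2$. ∎

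**Lemma A.2 (Noisy rejection sampling).** *Let $r\ge1$ and $\ell=\log(2N/\alpha)$. Suppose*
$$n\varepsilon\ge4\ell^2\alpha^{-3}\big(N+N^{1-1/q}r^{1/q}\big).$$
*Then there is an $\varepsilon$-private multiset $A$ in $\mathcal Y$ that can be coupled with a Poisson process $A^*$ of intensity $r\bar f$ so that $\mathbb E|A\triangle A^*|\le9\alpha r$.*

*Proof.* **Construction.** Let $\Pi$ be a Poisson process on $\{(y,u):0<u\le\nu(y)\}$ with rate $r$ on each interval. Put $\beta=\alpha/N$. Accept every point with $u\le\beta\nu(y)$, and call the remaining points candidates.

Record $x$ gives candidate $t=(y,u)$ the vote $v_x(t)=f_x(y)/u\le1/\beta$. Its total satisfies
$$\mathbb E\sum_tv_x(t)^q=r\sum_{y:\nu(y)>0}f_x(y)^q\int_{\beta\nu(y)}^{\nu(y)}\frac{du}{u^q}\ \le\ W:=\begin{cases}r\log(1/\beta),&q=1,\\ r/\beta,&q=2.\end{cases}$$
Set $B^q=\beta^{-q}+W/\alpha^2$, and drop record $x$ if $\sum_tv_x(t)^q>B^q$. Let $\bar v=\frac1n\sum_iv_{x_i}$. Let $\tilde v\le\bar v$ be the same sum with the dropped records' votes set to zero. Accept candidate $t$ if
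$$\tilde v(t)+\sigma\xi_t\ge1,\qquad\sigma=\frac{2B}{n\varepsilon}.$$
Let $A$ consist of the labels $y$ of the accepted points.

**Privacy.** The process $\Pi$ is independent of the data. Given $\Pi$, whether a record is dropped depends only on that record. So $\tilde v$ has $\ell_q$ sensitivity at most $2B/n$, and (F3) applies.

**Accuracy.** Let $A^*$ consist of the labels of points with $u\le\bar f(y)$. For a candidate, this condition is $\bar v(t)\ge1$. The hypothesis gives $\sigma\le\alpha/(2\ell)$, so $\Pr(\sigma|\xi_t|>\alpha)\le\beta$. Since $(1-\alpha)(1+4\alpha)\ge1+\alpha$, any point on which the two decisions differ is of one of four kinds:

1. It is not a candidate. The expected number of such points is at most $r\beta N=\alpha r$.
2. It has $\sigma|\xi_t|>\alpha$. The expected number is at most $rN\beta=\alpha r$.
3. It has $1-\alpha\le\bar v(t)\le1+4\alpha$. This confines $u$ to an interval of length at most $6\alpha\bar f(y)$, so the expected number is at most $6\alpha r$.
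4. It has $\bar v(t)\ge1$ and $\tilde v(t)<(1-\alpha)\bar v(t)$.

The number of points of the fourth kind is at most
$$\frac1{\alpha n}\sum_{i=1}^n\ \sum_{\text{candidates }(y,u):\,u\le\bar f(y)}\frac{f_{x_i}(y)}{\bar f(y)}\,\mathbf 1\{x_i\text{ is dropped}\}.\tag{2}$$
The Mecke formula [20, Theorem 4.1] states that $\mathbb E\sum_{t\in\Pi}\phi(t,\Pi)=\int\mathbb E\phi(t,\Pi\cup\{t\})\,\lambda(dt)$, where $\lambda$ is the intensity measure. Adding one candidate raises $\sum_tv_x(t)^q$ by at most $\beta^{-q}$. By Markov's inequality, $x$ is then dropped with probability at most $\alpha^2$. So (2) has expectation at most $\frac1{\alpha n}\sum_i\alpha^2r\|f_{x_i}\|\le\alpha r$. ∎

**Lemma A.3 (Exactly $m$ outputs).** *Let $A^*$ be Poisson with intensity $rP$, where $P$ is a distribution and $r\ge2m$. Let $A$ be a finite multiset coupled with it. Draw $m$ points of $A$ uniformly without replacement, returning a fixed sequence if $|A|<m$. The error relative to $P^{\otimes m}$ is at most $(16+4\,\mathbb E|A\triangle A^*|)/r$.*

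*Proof.* Drawing $m$ points of $A^*$ in this way, or fresh samples if $|A^*|<m$, gives exactly $P^{\otimes m}$. By Chebyshev's inequality, $\Pr(|A^*|<3r/4)\le16/r$. If $|A\triangle A^*|>r/4$, the mismatch fraction is trivially at most $4|A\triangle A^*|/r$.

In the remaining case both multisets have at least $m$ points. Distinguish repeated points and draw a uniform ordered $m$-tuple from $A\cup A^*$. Replace its entries outside $A$ by random distinct unused points of $A$. By symmetry, the result is a uniform tuple from $A$. Do the same for $A^*$, starting from the same tuple. At each position the two results differ with probability at most $|A\triangle A^*|/|A\cup A^*|\le4|A\triangle A^*|/r$. ∎

**Proof of Theorem 4.2.** Put $\tau=(1+N_\alpha)^{1/L}$ and $j_l=\tau^l$. For $0\le l<L$, choose a floor $\nu_l$ and a cover $\mathcal C_l$ attaining $H_l=H_\alpha(j_l-1)$. In particular $\nu_0=0$. Let $\nu_L$ attain $N_\alpha$. Put $\bar\nu_l=\nu_0\vee\dots\vee\nu_l$, so that $\|\bar\nu_{l+1}\|\le L\tau j_l$.

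For $0\le l<L$, define the layer
$$f^l_x=K_x\wedge\bar\nu_{l+1}-K_x\wedge\bar\nu_l=(K_x-\bar\nu_l)_+\wedge(\bar\nu_{l+1}-\bar\nu_l).$$
The layers sum to $K_x\wedge\bar\nu_L$, which is within $\alpha$ of $K_x$. Each $f^l_x$ is a coordinatewise 1-Lipschitz function of $K_x\vee\nu_l$. Replacing $x$ by its representative in $\mathcal C_l$ therefore changes $f_x^l$ by at most $\alpha$.

Let $l^*$ be the largest $l<L$ with $m/j_l\le H_l$, or $-1$ if there is none. We run at most $L$ mechanisms, each with budget $\varepsilon/L$.

*High layers.* For $l>l^*$ we have $j_lH_l^{1/q}\le\Phi_\alpha(m)$. Apply Lemma A.1 to the representatives, with $N=L\tau j_l$. Its hypothesis follows from that of the theorem. The mean of layer $l$ is estimated with expected error at most $2\alpha$. Let $\hat g$ be the sum of these estimates, and put $f_x=K_x\wedge\bar\nu_{l^*+1}$. Then
$$\mathbb E\|\hat g-(P_D-\bar f)\|\le(2L+1)\alpha.$$
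If $m=\infty$, then $\bar f=0$. Output $\hat g/\|\hat g\|$, or any fixed distribution if $\hat g=0$. Its TV distance from $P_D$ is at most $\|\hat g-P_D\|$, which finishes this case.

*Low layers.* For finite $m$, put $r=2m/\alpha$. If $l^*\ge0$, apply Lemma A.2 to $f_x$ with $N=L\tau j$, where $j=j_{l^*}$. Its hypothesis holds because $N\le L(1+N_\alpha)$ and
$$N+N^{1-1/q}r^{1/q}\le\frac{2L\tau}{\alpha}\big(j+j(m/j)^{1/q}\big)\le\frac{6L\tau}\alpha\Phi_\alpha(m).$$
If $l^*=-1$, this step produces no points.

*Output.* Add a Poisson process of intensity $r\hat g$. Couple it with one of intensity $r(P_D-\bar f)$ by taking the points under the two graphs in a fresh Poisson process. The combined ideal process has intensity $rP_D$. Its expected symmetric difference from the actual multiset is at most $(2L+10)\alpha r$. Lemma A.3 gives error at most $8\alpha+4(2L+10)\alpha\le56L\alpha$. Privacy follows from (F2). ∎

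**Proof of Corollary 4.5.** Let $\nu$ attain $N_\alpha$. Apply Lemma A.2 with $q=1$, $f_x=K_x\wedge\nu$, $N=1+N_\alpha$ and $r=2m/\alpha$. The omitted mass $\|P_D-\bar f\|\le\alpha$ adds at most $\alpha r$ to the expected symmetric difference. Lemma A.3 gives error at most $8\alpha+40\alpha$. ∎

## Appendix B: Proof of Theorem 4.3

Both parts use block datasets. Fix $D_0\in\mathcal B_{\gamma/2}$ and positive integers $b,k$ with
$$w=k/n,\qquad g=bw\in[\gamma/4,\gamma/2].$$
For $x\in\mathcal X^b$, overwrite the first $bk$ records of $D_0$ with $k$ copies of each $x_i$. The resulting dataset lies in $\mathcal B_\gamma$. Its target is $P_x=P_0+w\sum_{i=1}^bK_{x_i}$, where the measure $P_0$ is fixed.

Given $k\le\gamma n/2$, we may take $b=\lfloor\gamma n/(2k)\rfloor$. Given $b\le\gamma n/2$, we may take $k=\lfloor\gamma n/(2b)\rfloor$.

### B.1 Proof of part (a)

Take $k=\lceil1/\varepsilon\rceil$ for pure or approximate DP, and $k=\lceil1/(\varepsilon\sqrt\Lambda)\rceil$ for zCDP. In both cases $k\le2/\varepsilon\le\gamma n/2$. Put $N=N_\alpha/2$. If $N<2b$, then $N\le n/k\le\kappa n\varepsilon$ and we are done. So assume $N\ge2b$.

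The quantity $\mathbb E_{X\sim\mu}\|(K_X-\nu)_+\|$ is convex in $\nu$ and linear in $\mu$. Since $N<N_\alpha$, the minimax theorem gives a prior $\mu$ for which it exceeds $\alpha$ for every floor of mass at most $N$.

Draw $X_1,\dots,X_b$ independently from $\mu$, and define
$$\bar K=\mathbb EK_{X_1},\qquad S_x=\{y:K_x(y)>N\bar K(y)\},\qquad U=\bigcup_iS_{X_i}.$$
Let $X'$ be an independent copy of $X$, with union $U'$. By Markov's inequality, $s(y):=\Pr(y\in S_{X_1})\le1/N$. Hence $(1-s(y))^{b-1}\ge\frac12$, and
$$\begin{aligned}\mathbb E[P_X(U)-P_X(U')]&=w\sum_{i,y}\mathrm{Cov}\big(K_{X_i}(y),\mathbf 1\{y\in U\}\big)\\&=w\sum_{i,y}(1-s(y))^{b-1}\,\mathbb E\big[(K_{X_i}(y)-\bar K(y))\mathbf 1\{y\in S_{X_i}\}\big]\\&\ge\frac g2\,\mathbb E\|(K_{X_1}-N\bar K)_+\|\ \ge\ \frac{g\alpha}2.\end{aligned}$$

Let $F_x$ be the law of a uniformly chosen output entry, or of one draw from $\hat P$ if $m=\infty$. Then $\mathrm{TV}(F_x,P_x)\le\eta\le g\alpha/8$, so
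$$\mathbb E[F_X(U)-F_X(U')]\ge g\alpha/4.\tag{3}$$

Suppose that $F_x(E)\le(1+\theta)F_{x'}(E)+\delta'$ for all sets $E$ and all $x,x'$ differing in one block. Pass from $U'$ to $U$ by replacing one set at a time. At step $i$, let $V_i$ be the union of the other $b-1$ current sets. It involves neither $X_i$ nor $X_i'$. Let $X^{(i)}$ be $X$ with $X_i$ replaced by $X_i'$. Exchanging $X_i$ and $X_i'$ in the second term below shows that this step contributes
$$\begin{aligned}\mathbb E\big[F_X(S_{X_i}\setminus V_i)-F_X(S_{X'_i}\setminus V_i)\big]&=\mathbb E\big[(F_X-F_{X^{(i)}})(S_{X_i}\setminus V_i)\big]\\&\le\theta\,\mathbb EF_{X^{(i)}}(S_{X_i})+\delta'\ \le\ \theta/N+\delta'.\end{aligned}$$
The last inequality uses the independence of $X^{(i)}$ and $X_i$. Summing over $i$ and comparing with (3) gives $k\alpha/(4n)\le\theta/N+\delta'$. With $\delta'=k\alpha/(8n)$, this becomes
$$N\le\frac{8n\theta}{k\alpha}.\tag{4}$$

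For $(\varepsilon,\delta)$-DP, including $\delta=0$, we have $k\varepsilon\le2$ and $ke^2\delta\le\delta'$. So (F1) allows $\theta=7$, and (4) gives $N\le56n\varepsilon/\alpha$.

For zCDP, $\log(1/\delta')\le2\Lambda$. By (F1) and (F4) we may take $\theta=e^{\varepsilon'}-1$, where $\varepsilon'=k\varepsilon(1+2\sqrt\Lambda)$. We have $\varepsilon'\le3k\varepsilon\sqrt\Lambda$ and $\varepsilon'\le4+2\varepsilon\sqrt\Lambda$. Thus $\theta\le\varepsilon'e^{\varepsilon'}\le3e^4k\varepsilon\kappa$, and (4) gives $N\le C\kappa n\varepsilon/\alpha$. ∎

### B.2 Hard priors

Put $\alpha'=\alpha/256$ and $\ell=\log(1+N_{\alpha'})$.

**Lemma B.1 (A prior whose mean is hard to move).** *Let $T\subseteq\mathcal X$ satisfy $\log|T|\ge H\ge3$. There is a distribution $\mu$ on $T$, with all atoms at most $3/4$, such that every $V$ jointly distributed with $X\sim\mu$ satisfies*
$$\mathbb E\,\mathrm{TV}\big(\mathbb E[K_X\mid V],\mathbb EK_X\big)\le\sqrt{\ell\,I(X;V)/H}+2\alpha'.\tag{5}$$

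*Proof.* Let $\nu^*$ attain $N_{\alpha'}$. Let $\tilde K_x$ equal $K_x\wedge\nu^*$ on $\mathcal Y$, with the missing mass placed on a new symbol $\bot$. Then $\mathrm{TV}(\tilde K_x,K_x)\le\alpha'$. Given $X$, draw $\tilde Y\sim\tilde K_X$ independently of $V$. All $\tilde K_x$ lie below one measure of mass $1+N_{\alpha'}$, so $I(X;\tilde Y)\le\ell$ under every prior.

Put $\lambda=2\ell/\log|T|$, and let $\mu$ minimize the continuous function
$$J(\mu)=I_\mu(X;\tilde Y)-\lambda\,\mathrm{Ent}(\mu)$$
over distributions on $T$, where $\mathrm{Ent}$ is Shannon entropy. The uniform distribution has $J\le-\ell$, so $\mathrm{Ent}(\mu)\ge\frac12\log|T|$. If $p$ is the largest atom, then $\mathrm{Ent}(\mu)\le\log2+(1-p)\log|T|$. As $\log|T|\ge3$, this gives $p\le3/4$.

Let $\mu_V$ be the posterior of $X$ given $V$. Minimality and the chain rule give
$$0\le\mathbb EJ(\mu_V)-J(\mu)=\lambda I(X;V)-I(V;\tilde Y).$$
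By Pinsker's and Jensen's inequalities,
$$\mathbb E\,\mathrm{TV}(\mathbb E[\tilde K_X\mid V],\mathbb E\tilde K_X)\le\sqrt{\lambda I(X;V)/2}\le\sqrt{\ell I(X;V)/H}.$$
Replacing $\tilde K$ by $K$ adds at most $2\alpha'$. ∎

**Lemma B.2 (Fluctuations that do not cancel).** *Let $H=H_\alpha(j-1)\ge3$, and let $b$ be an integer with $1\le b\le1+\alpha(j-1)/8$. There are priors $\mu_1,\dots,\mu_b$, each satisfying (5), such that for independent $X_i,X_i''\sim\mu_i$,*
$$\mathbb E\Big\|\sum_{i=1}^b(K_{X_i}-K_{X''_i})\Big\|\ge\frac{b\alpha}8.$$

*Proof.* Write $\zeta_i=K_{X_i}-K_{X_i''}$ and $G_i=\zeta_1+\dots+\zeta_i$, with $G_0=0$. Suppose $\mu_1,\dots,\mu_{i-1}$ have been chosen. Put
$$a(y)=\mathbb E|G_{i-1}(y)|,\qquad\nu=4a/\alpha.$$
Then $\|\nu\|\le8(i-1)/\alpha\le j-1$. Take a maximal set $T\subseteq\mathcal X$ whose functions $K_x\vee\nu$ are at pairwise distance more than $\alpha$. It is an $\alpha$-cover above $\nu$, so $\log|T|\ge H$. Let $\mu_i$ be the prior from Lemma B.1.

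For distinct $x,x'\in T$, let $E=\{y:K_x(y)\vee K_{x'}(y)>\nu(y)\}$. The floor-raised functions agree outside $E$, so $\sum_E|K_x-K_{x'}|>\alpha$. Also $\sum_Ea\le\frac\alpha4\sum_E(K_x\vee K_{x'})\le\alpha/2$. Therefore
$$\sum_y\big(|K_x(y)-K_{x'}(y)|-a(y)\big)_+\ge\alpha/2.\tag{6}$$

The variable $\zeta_i$ is symmetric and independent of $G_{i-1}$. Use the identity $\frac12(|u+v|+|u-v|)=|u|+(|v|-|u|)_+$, then Jensen's inequality, and then (6):
$$\begin{aligned}\mathbb E\|G_i\|-\mathbb E\|G_{i-1}\|&=\sum_y\mathbb E\big(|\zeta_i(y)|-|G_{i-1}(y)|\big)_+\\&\ge\sum_y\mathbb E\big(|\zeta_i(y)|-a(y)\big)_+\ \ge\ \frac\alpha2\Pr(X_i\ne X_i'')\ \ge\ \frac\alpha8.\end{aligned}$$
Summing over $i$ proves the lemma. ∎

### B.3 Proof of part (b)

**Lemma B.3 (Posterior accuracy).** *Let $X$ index a random dataset with target $P_X$. Let $Z$ be the output of a mechanism with error at most $\eta$ on each possible dataset. Then*
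$$\mathbb E\,\mathrm{TV}\big(P_X,\mathbb E[P_X\mid Z]\big)\le2\eta+\sqrt{2I(X;Z)/m}.$$

*Proof.* First let $m$ be finite. Given $X$, couple $Z$ optimally with $Y\sim P_X^{\otimes m}$. Let $(X',Y')$ be a conditionally independent copy of $(X,Y)$ given $Z$. Then $\frac1m\sum_t\Pr(Y_t\ne Y_t')\le2\eta$. Since the $Y_t$ are independent given $X$,
$$\sum_tI(Y_t;X'\mid X)\le I(Y;X'\mid X)\le I(X,Y;X')\le I(Z;X')=I(X;Z).$$

Let $Q_t$ and $Q'_t$ be the conditional laws of $Y_t$ and $Y'_t$ given $(X,X')$. Pinsker's inequality gives
$$\frac1m\sum_t\mathbb E\,\mathrm{TV}(Q_t,P_X)\le\sqrt{I(X;Z)/(2m)}.$$
By symmetry, the same bound holds for $Q_t'$ and $P_{X'}$. Also $\mathbb E\,\mathrm{TV}(Q_t,Q_t')\le\Pr(Y_t\ne Y_t')$. The triangle inequality yields
$$\mathbb E\,\mathrm{TV}(P_X,P_{X'})\le2\eta+\sqrt{2I(X;Z)/m}.$$
For $m=\infty$, this bound follows by comparing both targets with $\hat P$. Finally, $\mathbb E[P_{X'}\mid X,Z]=\mathbb E[P_X\mid Z]$, so Jensen's inequality completes the proof. ∎

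Since $\eta\le\gamma\alpha'/32$, part (a) applies at accuracy $\alpha'$. Replacing $\alpha$ by $\alpha'$ changes $\kappa$ by at most a constant factor. Hence
$$1+N_\alpha\le1+N_{\alpha'}\le C\kappa n\varepsilon/\alpha,\qquad\ell\le C\Lambda.\tag{7}$$

Fix $j\in[1,1+N_\alpha]$ and let $H=H_\alpha(j-1)$. If $H<3$, the corresponding term of (1) is at most $3j$, and (7) suffices. Otherwise put
$$t=1+\alpha(j-1)/8,\qquad b=\lfloor\min\{t,\gamma n/2\}\rfloor,\qquad k=\lfloor\gamma n/(2b)\rfloor.$$
Then $b\le j$, $t\ge\alpha j/8$ and $k\le\max\{1,\gamma n/t\}$. By (7),
$$jk\varepsilon\le j+8n\varepsilon/\alpha\le C\kappa n\varepsilon/\alpha.\tag{8}$$

Draw the blocks independently from the priors of Lemma B.2, and let $Z$ be the output of $M$. Put $h=(k\varepsilon)^q$. By (F1) and convexity of KL divergence, $I(X_i;Z\mid X_{-i})\le h$. Because the blocks are independent, both $I(X_i;Z)$ and $I(X_i;Z\mid X_{<i})$ are at most this conditional information. In particular $I(X;Z)\le bh$.

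Lemma B.2 gives
$$\mathbb E\,\mathrm{TV}(P_X,\mathbb EP_X)\ge\tfrac12\,\mathbb E\,\mathrm{TV}(P_X,P_{X''})\ge g\alpha/32.$$
To bound the same quantity from above, insert $\mathbb E[P_X\mid Z]$. Apply Lemma B.3 to the first difference, and apply (5) with $V=Z$ to each block of the second:
$$\frac{g\alpha}{32}\le2\eta+\sqrt{\frac{2bh}m}+g\sqrt{\frac{\ell h}H}+2g\alpha'.$$

The first and last terms on the right are each at most $g\alpha/128$. So one of the two middle terms is at least $g\alpha/128$. Since $g\ge\gamma/4$, $b\le j$ and $\ell\le C\Lambda$, either case gives
$$\min\{H,m/j\}\le\frac{C\Lambda}{\gamma^2\alpha^2}(k\varepsilon)^q.$$
Take $q$th roots, multiply by $j$ and use (8):
$$j\min\{H,m/j\}^{1/q}\le\frac{C\Lambda}{\gamma^2\alpha^2}\,jk\varepsilon\le\frac{C\kappa\Lambda}{\gamma^2\alpha^3}\,n\varepsilon.$$
This holds for every $j$. Adding the bound on $N_\alpha$ from (7) proves part (b). ∎
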